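# A short proof of the risk bounds for Good-Toulmin type estimators in the Poisson model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camerlenghi, Dolera and Favaro (2017) introduced Euler-smoothed estimators of the number of unseen species that appear $r$ times in a future sample, and of the related discovery probabilities. Under the Poisson abundance model they bounded the normalized mean square errors, uniformly in the species proportions and in the extrapolation ratio $\lambda\ge1$. We give a short, self-contained proof of these bounds and of the resulting range of predictability, $\lambda\propto\log n/\log\log n$ for fixed $r$. The generating function of the bias, taken over the truncation level, is a divided difference of an elementary function, and one application of Cauchy's estimate controls it. No special functions are needed, and both estimators are treated at once. In a separate argument we show that, for these estimators, this order of the range is exact at higher frequencies, but improves to $\log n$ at the two lowest ones.

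**Keywords:** Cauchy's estimate; discovery probability; Euler's smoothing; Good-Toulmin type estimators; Poisson abundance model; unseen species.

## 1 Introduction

Predicting what further sampling will reveal about a population is a problem that goes back to Fisher et al. (1943). Let $(p_i)_{i\ge1}$ be unknown species proportions. Let $N_i$ be the frequency of species $i$ in an observed sample of expected size $n$, and $N_i'$ its frequency in a future sample of expected size $\lambda n$. We are concerned with

$$U_{\lambda n,r}:=\sum_{i\ge1}\mathbb 1_{\{N_i=0,\;N_i'=r\}}\quad(r\ge1),\qquad V_{\lambda n,r}:=\sum_{i\ge1}p_i\mathbb 1_{\{N_i+N_i'=r\}}\quad(r\ge0).$$

The first counts the new species that will appear exactly $r$ times. The second is the probability that one more draw gives a species of frequency $r$ in the pooled sample.

Good and Toulmin (1956) estimated the total number of new species by an alternating series, whose variance explodes for $\lambda>1$. They, and later Efron and Thisted (1976), stabilized it by Euler's transformation. Orlitsky et al. (2016) proved that the smoothed estimator works up to $\lambda\propto\log n$. Camerlenghi et al. (2017), henceforth CDF, extended the method to $U_{\lambda n,r}$ and $V_{\lambda n,r}$. Their main result is the risk bound in their Theorem 3, together with the range of predictability in their Corollary 4.

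Other estimators have been studied since. Hao and Li (2020) considered the new species appearing at least $\mu$ times, and found a limit of predictability of order $(\log n)/\mu$. Polyanskiy and Wu (2019) and Eriksson (2026) used duality and complex analysis to obtain sharper rates for the total number of new species, with estimators defined by optimization problems.

The only proof of the CDF bounds that we know is the original one, and its difficulty lies in the bias. Following Orlitsky et al. (2016), CDF write the bias through the incomplete gamma function, recognize a Laguerre polynomial in the resulting integral, and invoke Szegő's inequality for Laguerre polynomials. A leftover binomial tail then needs a case analysis, and the computation has to be repeated for $V_{\lambda n,r}$.

Our proof, also in the Poisson model, has none of these steps. We sum the bias over all truncation levels, obtain a divided difference of $v\mapsto e^{-x(1+v)}(xv)^r/r!$, and bound it by the mean value inequality. Cauchy's estimate then recovers the bias at each level. The result for $V_{\lambda n,r}$ follows by rescaling. Two ingredients are borrowed. The interpretation of Euler's transformation as a Möbius change of variable is classical; see Efron and Thisted (1976) and the exposition in Boyd (2010). The short variance argument is that of Orlitsky et al. (2016).

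Section 2 states the results and Section 3 comments on them. The whole proof of the main theorem is in A.1 and A.2.

## 2 Risk bounds for Good-Toulmin type estimators

We work throughout under the Poisson abundance model: the variables $N_i\sim\mathrm{Poisson}(np_i)$ and $N_i'\sim\mathrm{Poisson}(\lambda np_i)$, $i\ge1$, are all independent. We assume $n\ge2$ and $\lambda\ge1$, and we put

$$\ell:=\log_2n,\qquad q:=\frac{\lambda}{1+\lambda}\in[1/2,1).$$

For $m\ge0$ let $L_m$ be Binomial with parameter $(m,1-q)$. For an integer $s\ge1$ define

$$h_m(j):=(-1)^{j-s}\binom js\lambda^j\,\mathbb P[L_m\ge j],\qquad H_{m,s}:=\sum_{i\ge1}h_m(N_i).$$

Note that $h_m(j)=0$ unless $s\le j\le m$. The estimators (10) and (11) of CDF, with truncation parameters $k_L=k_I=k$, are

$$\hat U^L_{\lambda n,r}=H_{k+r,\,r},\qquad \hat V^I_{\lambda n,r}=\frac{r+1}{\lambda n\,q^r}\,H_{k+r+1,\,r+1}. \tag{1}$$

Both are thus multiples of $H_{k+s,s}$, with $s=r$ for the first and $s=r+1$ for the second. We keep this meaning of $s$ below. The first theorem bounds the bias and the variance at every truncation level.

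**Theorem 1** *For all integers $m\ge s\ge1$ and all $(p_i)_{i\ge1}$,*

$$\big|\mathbb E[H_{m,s}-U_{\lambda n,s}]\big|\le2\lambda n\,q^m(2m+2)^{(s+1)/2} \tag{2}$$

*and*

$$\mathrm{Var}[H_{m,s}]\le n\,m^{2s}(2q)^{2m}. \tag{3}$$

See A.1 for the proof. The normalized mean square errors (NMSE) of the two estimators are

$$\mathscr E_{n,\lambda}(\hat U^L_{\lambda n,r}):=\mathbb E\Big[\Big(\frac{\hat U^L_{\lambda n,r}-U_{\lambda n,r}}{\lambda n/r}\Big)^2\Big],\qquad \mathscr E_{n,\lambda}(\hat V^I_{\lambda n,r}):=\mathbb E\big[(\hat V^I_{\lambda n,r}-V_{\lambda n,r})^2\big].$$

CDF choose $k=\frac12\log_2n$. Since $k$ must be an integer, from now on it denotes this number rounded in either direction. The next theorem is the main result.

**Theorem 2 (CDF, Theorem 3)** *Let $C_s:=81s^2(2s+5)^{2s}$. For all $n\ge2$, $\lambda\ge1$ and $(p_i)_{i\ge1}$,*

*i) for any $r\ge1$*

$$\mathscr E_{n,\lambda}(\hat U^L_{\lambda n,r})\le C_r\,\frac{\log_2^{2r}(n)}{n^{\log_2(1+1/\lambda)}};$$

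*ii) for any $r\ge0$*

$$\mathscr E_{n,\lambda}(\hat V^I_{\lambda n,r})\le C_{r+1}\,\frac{\log_2^{2r+2}(n)}{n^{\log_2(1+1/\lambda)}}.$$

See A.2 for the proof. CDF state these bounds with bounded continuous functions $A_r(\lambda)$ and $B_r(\lambda)$ as prefactors. Here the prefactors are constants, which we have not optimized.

For either estimator and $\delta>0$, let $\lambda_n(\delta)$ be the supremum of the $\Lambda$ such that the NMSE is at most $\delta$ for all $\lambda\in[1,\Lambda]$ and all $(p_i)_{i\ge1}$. We call $\lambda_n(\delta)$ the limit of predictability.

**Corollary 3 (CDF, Corollary 4)** *For either estimator, any fixed $r$ and any $\delta>0$,*

$$\liminf_{n\to+\infty}\ \lambda_n(\delta)\,\frac{2s\log_2(\log_2n)}{\log_2n}\ge\frac1{\log2}.$$

See A.3 for the proof. CDF use the largest single $\lambda$ with NMSE at most $\delta$, which is no smaller than $\lambda_n(\delta)$. They also add constants to the numerator, which do not affect the limit.

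CDF describe this range as the best possible, although their formal statements contain no converse. The next proposition, which is not needed for the results above, shows that the order of the range is exact for $s\ge3$ but not for $s\le2$.

**Proposition 4** *For either estimator, any fixed $r$ and any $\delta>0$,*

*i) if $s\in\{1,2\}$, then $\liminf_{n\to+\infty}\lambda_n(\delta)/\log n>0$;*

*ii) if $s\ge3$, then $\lambda_n(\delta)\le\log_2(n)/\log(\log_2n)$ for all large $n$.*

See A.4 for the proof.

## 3 Concluding remarks

The exponent in Theorem 2 can be read off the proof. The generating function of the bias, taken over the truncation level $m$, is holomorphic in a disc of radius $1/q$ and grows polynomially near the boundary. The bias is therefore at most $q^m$ times a power of $m$. The coefficients of the estimator are at most $(2q)^m$ times a power of $m$. Bias and standard deviation balance when $2^m\approx\sqrt n$, and then $q^{2m}\approx n^{-\log_2(1+1/\lambda)}$.

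The power of $m$ in (2) is $(s+1)/2$, compared with $s$ in the worst-case bias bound of CDF. Their intermediate, distribution-dependent bounds (their Theorem 2) are neither used nor reproved here. Finally, Proposition 4 concerns the estimators (1) with the stated choice of $k$, and is not a minimax statement.

## A Appendix

### A.1 Proof of Theorem 1

#### A.1.1 Bound for the bias

Fix $x>0$ and let $N\sim\mathrm{Poisson}(x)$. For $v\in\mathbb C$ put

$$f(v):=\mathbb E\Big[(-1)^{N-s}\binom Ns v^N\Big]=e^{-x(1+v)}\frac{(xv)^s}{s!}.$$

When $x=np_i$ we have $f(\lambda)=\mathbb P[N_i=0,N_i'=s]$, so species $i$ contributes $b_m:=\mathbb E[h_m(N)]-f(\lambda)$ to the bias. Since $\sum_inp_i=n$, it suffices to prove

$$|b_m|\le2\lambda x\,q^m(2m+2)^{(s+1)/2}. \tag{4}$$

*The generating function.* View $L_m$ as the number of successes in the first $m$ of a sequence of Bernoulli trials. Then $L_m\ge j$ means that the $j$-th success occurs by time $m$. The time of that success is a sum of $j$ independent geometric variables, so

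$$\sum_{m\ge0}\mathbb P[L_m\ge j]\,t^m=\frac1{1-t}\Big(\frac{(1-q)t}{1-qt}\Big)^j,\qquad|t|<1.$$

Take $t=w/q$ and write $u:=w/(1-w)$, so that the right side is $(u/\lambda)^j/(1-w/q)$. Multiply by $(-1)^{j-s}\binom js\lambda^j\,\mathbb P[N=j]$ and sum over $j$. The double series converges absolutely for $|w|<q$. Using $(1-w)(\lambda-u)=\lambda(1-w/q)$, we get

$$B(w):=\sum_{m\ge0}\frac{b_m}{q^m}\,w^m=\frac{f(u)-f(\lambda)}{1-w/q}=-\frac{\lambda}{1-w}\int_0^1f'\big(\lambda+\tau(u-\lambda)\big)\,\mathrm d\tau. \tag{5}$$

The last expression is holomorphic on $|w|<1$, so the series converges to it on that whole disc.

*The estimate.* Fix $|w|<1$, and put $z:=1-w$ and $K:=|z|/\operatorname{Re}z\ge1$. The convex set

$$\{v\in\mathbb C:\ |v|\le K(1+\operatorname{Re}v)\}$$

contains $\lambda$. It also contains $u$, because $1+u=1/z$ and $|u|\le1/|z|=K\operatorname{Re}(1/z)$. For $v$ in this set let $y:=x(1+\operatorname{Re}v)\ge0$. Then $|xv|\le Ky$, and therefore

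$$|f'(v)|=xe^{-y}\Big|\frac{(xv)^{s-1}}{(s-1)!}-\frac{(xv)^s}{s!}\Big|\le xK^se^{-y}\Big(\frac{y^{s-1}}{(s-1)!}+\frac{y^s}{s!}\Big)\le xK^s.$$

Since $|1-z|<1$ we have $|z|^2\le2\operatorname{Re}z$. Also $\operatorname{Re}z\ge1-|w|$. Hence (5) gives

$$|B(w)|\le\lambda x\,\frac{|z|^{s-1}}{(\operatorname{Re}z)^s}\le\frac{\lambda x}2\Big(\frac2{1-|w|}\Big)^{(s+1)/2}.$$

Cauchy's estimate on the circle $|w|=m/(m+1)$, together with $(1+1/m)^m\le4$, yields (4).

#### A.1.2 Bound for the variance

For $j\le m$, since $\lambda\ge1$,

$$|h_m(j)|\le m^s\lambda^j\,\mathbb P[L_m\ge j]\le m^s\,\mathbb E[\lambda^{L_m}]=m^s(2q)^m.$$

The $N_i$ are independent and $h_m(0)=0$. Thus $\mathrm{Var}[H_{m,s}]\le\max_jh_m(j)^2\sum_i\mathbb P[N_i\ge1]$, and the last sum is at most $n$. This proves (3). □

### A.2 Proof of Theorem 2

Let $m:=k+s$. In case i) let $(W,\hat W):=\frac r{\lambda n}(U_{\lambda n,r},\hat U^L_{\lambda n,r})$ and $\gamma:=1$. In case ii) let $(W,\hat W):=(V_{\lambda n,r},\hat V^I_{\lambda n,r})$ and $\gamma:=q^{-r}$. In both cases the NMSE is $\mathscr E:=\mathbb E[(\hat W-W)^2]$, we have $\gamma q^m\le q^k$, and

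$$\hat W=\frac{\gamma s}{\lambda n}H_{m,s},\qquad\mathbb E[W]=\frac{\gamma s}{\lambda n}\,\mathbb E[U_{\lambda n,s}],\qquad\mathrm{Var}[W]\le\frac s{\lambda n}. \tag{6}$$

The first identity is (1). In case i) the rest follows from $\mathrm{Var}[U_{\lambda n,s}]\le\mathbb E[U_{\lambda n,s}]\le\lambda n/s$. In case ii) we have

$$p_i\,\mathbb P[N_i+N_i'=r]=\frac{s}{(1+\lambda)n}\,\mathbb P[N_i+N_i'=s]=\frac{\gamma s}{\lambda n}\,\mathbb P[N_i=0,N_i'=s].$$

Summing over $i$ gives the mean. The middle expression is at most $s/(\lambda n)$, so $\mathrm{Var}[W]\le\sum_ip_i^2\,\mathbb P[N_i+N_i'=r]\le s/(\lambda n)$.

By the triangle inequality in $L^2$, (6) and Theorem 1,

$$\begin{aligned}\sqrt{\mathscr E}&\le|\mathbb E[\hat W-W]|+\mathrm{Var}[\hat W]^{1/2}+\mathrm{Var}[W]^{1/2}\\&\le s\,q^k\Big[2(2m+2)^{(s+1)/2}+\frac{m^s2^m}{\lambda\sqrt n}\Big]+\sqrt{\frac s{\lambda n}}.\end{aligned} \tag{7}$$

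Now $|k-\ell/2|\le1$, $\ell\ge1$ and $q\ge1/2$. Consequently

$$2m+2\le d:=(2s+5)\ell,\qquad2^m\le2^{s+1}\sqrt n,\qquad q^k\le2q^{\ell/2},\qquad n^{-1/2}\le q^{\ell/2}. \tag{8}$$

The bracket in (7) is then at most $4d^s$, so $\sqrt{\mathscr E}\le9s\,d^sq^{\ell/2}$. Squaring and using $q^\ell=n^{-\log_2(1+1/\lambda)}$ completes the proof. □

### A.3 Proof of Corollary 3

Let $t_n:=\big(2s\log_2\ell+\log_2(C_s/\delta)\big)/\ell$, which is positive for large $n$ and tends to $0$. The bound in Theorem 2 is at most $\delta$ whenever $\log_2(1+1/\lambda)\ge t_n$. Hence, for large $n$,

$$\lambda_n(\delta)\ge\frac1{2^{t_n}-1}\sim\frac1{t_n\log2}\sim\frac{\ell}{2s\log_2(\ell)\log2}.\qquad\square$$

### A.4 Proof of Proposition 4

We keep the notation of A.1 and A.2. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $s$. We shall use $\lambda^i\,\mathbb P[L_m=i]=\binom miq^m$.

*Part i).* For $\lambda\le2$ the NMSE tends to $0$ uniformly, by Theorem 2. So let $\lambda\ge2$. Since $\binom mi\le2^m/\sqrt m$,

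$$\lambda^j\,\mathbb P[L_m\ge j]=q^m\sum_{i\ge j}\binom mi\lambda^{j-i}\le\frac{2(2q)^m}{\sqrt m}.$$

Hence $h_m(j)^2\le4j\,m^{2s-2}(2q)^{2m}$ for all $j$, and $\mathrm{Var}[H_{m,s}]\le4n\,m^{2s-2}(2q)^{2m}$.

For the bias, write $F_s(w):=f(w/(1-w))$, so that $F_s(q)=f(\lambda)$. By (5), $-b_m$ is the sum of the terms of degree greater than $m$ in the Taylor series of $F_s$, evaluated at $w=q$. Here, and only here, we use two classical facts on the Laguerre polynomials $\mathcal L_j$ (Olver et al., 2010, 18.12.13 and 18.14.8). For $|w|<1$ and $x\ge0$,

$$\sum_{j\ge0}\mathcal L_j(x)w^j=\frac{e^{-xw/(1-w)}}{1-w},\qquad|\mathcal L_j(x)|\le e^{x/2}.$$

They show that $F_1(w)=\sum_{j\ge1}a_jw^j$ with $|a_j|=xe^{-x}|\mathcal L_{j-1}(x)|\le x$. For $s=1$ this gives $|b_m|\le x\sum_{j>m}q^j=\lambda xq^m$. For $s=2$, differentiation gives $2F_2=F_1-w(1-w)F_1'$, whence

$$-2b_m=\sum_{j>m}(j-1)(a_{j-1}-a_j)q^j=ma_mq^{m+1}+\sum_{j>m}\big(1-j(1-q)\big)a_jq^j.$$

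Since $\sum_{j>m}j(1-q)q^j=q^{m+1}(m+1+\lambda)$, we obtain $|b_m|\le xq^m(m+1+\lambda)$.

Insert these bounds in the first line of (7), and use (8) and $q\le e^{-1/(2\lambda)}$. For $s\le2$ the result is

$$\sqrt{\mathscr E}\lesssim(1+\ell/\lambda)\,e^{-\ell/(4\lambda)}.$$

Thus $\mathscr E\le\delta$ as soon as $\ell/\lambda$ exceeds a constant depending only on $s$ and $\delta$.

*Part ii).* Let $n$ be large, $\lambda:=\ell/\log\ell$ and $j:=\lfloor m/2\rfloor$. Take the uniform distribution on $\lfloor n/j\rfloor$ species, so that each count $N$ has mean $j+o(1)$. By Stirling's formula $\mathbb P[N=j]$ and $\mathbb P[N=j+1]$ are both $\gtrsim m^{-1/2}$, and

$$|h_m(j)|\ge\binom js\binom mjq^m\gtrsim m^{s-1/2}(2q)^m.$$

The values $h_m(j)$ and $h_m(j+1)$ have opposite signs, so one of them is at distance at least $|h_m(j)|/2$ from $\mathbb E[h_m(N)]$. Therefore $\mathrm{Var}[h_m(N)]\gtrsim m^{2s-3/2}(2q)^{2m}$. Now sum over the species, and use $4^m\ge n$, $\lambda\le\ell$ and $q^{2m}\gtrsim q^\ell\ge e^{-\ell/\lambda}=1/\ell$. This gives

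$$\mathrm{Var}[\hat W]\gtrsim\frac{\ell^{2s-5/2}q^\ell}{\lambda^2}\ge\ell^{2s-11/2},$$

which diverges for $s\ge3$. By (6), $\sqrt{\mathscr E}\ge\mathrm{Var}[\hat W]^{1/2}-\mathrm{Var}[W]^{1/2}\to+\infty$. Hence $\lambda_n(\delta)\le\ell/\log\ell$ for all large $n$. □
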